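# Hierarchical Inference with an Offload Queue: A Proof by One Drift Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Hierarchical Inference (HI) system classifies each task with a small local model and sends the doubtful tasks to an edge server through a queue. Nomula, Parag, Ganesh, and Champati introduced the BOLD Hedge-Q policy for this system. Their main theorem says that, for a parameter $V\geq1$ and at most $\lambda_m$ arrivals per slot, the queue never exceeds $V+\lambda_m$, and the long-run mismatch error exceeds that of the best stable threshold by at most $B/V$, for an explicit constant $B$. Their argument passes through a regret theorem for a system without delays and a reduction to that system. We give a short, self-contained proof that needs neither. We add the log-probability that the policy assigns to the optimal threshold, with a negative sign, to the usual quadratic Lyapunov function. A scalar inequality bounds the drift, and the theorem follows by summation, for the same policy and with the same $B$. The same scalar inequality also gives the $O(T^{2/3})$ regret bound.**

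***Index Terms*—inference offloading, exponential weights, delayed feedback, Lyapunov drift.**

## I. Introduction

The Deep Learning (DL) model on an end device is fast, but it is less accurate than a model hosted on an edge server. Hierarchical Inference (HI) combines the two by offloading a task when the confidence of the local model is low. Learning a good confidence threshold is difficult when offloaded tasks wait in a queue. The device finds out whether a local answer was wrong only by offloading the task, and each offload delays later feedback.

Nomula et al. [1] formulated this problem and solved it with the BOLD Hedge-Q policy. Their main result [1, Lemma 3(i) and Theorem 3] bounds the queue length and the mismatch error. Its proof has four stages:

1. Drift-plus-penalty analysis turns the control problem into a regret problem.
2. A regret bound is stated for a hypothetical system with immediate feedback. This stage uses an auxiliary modified loss, and its proof is omitted in [1].
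3. The bound is applied to random sub-streams of tasks, conditionally on their number and with a separate best threshold for each.
4. The resulting regret bound is substituted back into the drift bound.

In this article, we replace these stages with one drift computation on the actual system. It rests on two observations. First, a task splits the thresholds into only two groups, so a weight update is described by one real number. Second, the analysis can account for an update when the task is handled, even if the device performs it later. Delays then matter only through the number of learners in use.

### A. Contributions

1) We prove the main theorem of [1] from two short lemmas, without invoking any outside result (Theorem 1). The proof has no delay-free system, modified loss, hindsight-optimal threshold, or conditioning on the number of sub-streams.
2) The bound is explicit for every horizon and every choice of learning parameters. It holds for any causal rule for selecting among free learners.
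3) Although Theorem 1 does not need it, we also recover the regret rate of [1, Corollary 2] against the best threshold in hindsight (Theorem 2).

Remarks 1 and 2 settle two points about how the statement in [1] has to be read.

### B. Related Work

The model, the policy, and the theorem are due to [1], and we know of no other proof of that theorem. Threshold learning for HI without a queue was studied in [2], [3]. Lyapunov optimization was combined with expert algorithms for HI in [4], and for multi-layer systems in [5]. The authors of [6] study deferral to a congested expert, with a finite-horizon cost and a policy based on confidence bounds.

Our tools are classical. The quadratic drift bound is from [7]. Telescoping a squared queue length together with a divergence to the comparator is the method of [8], [9] for online optimization with virtual queues; [9, Section 3.1] is the argument closest to ours. The log-probability of the comparator is the relative entropy potential of [10]. Hoeffding's lemma, which we reprove in one line, and the exponential-moment bound on a maximum are standard [11]. Importance weighting of randomly queried labels appears in [12].

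Running several learners to absorb delays is due to [13], [14]. The reduction theorem [14, Theorem 1] assumes that delays are independent of the predictions, whereas here the decisions create the delays. Our argument needs no such assumption. What we add to these works is the direct application of their ideas to BOLD Hedge-Q.

*Notation:* We write $[n]\triangleq\{1,\dots,n\}$ and $x\wedge y\triangleq\min\{x,y\}$. Logarithms are natural.

## II. System Model

We recall the model of [1].

### A. Task Arrivals and Service

In slot $t\in\mathbb N$, the device handles a set $\mathcal A_t$ of $a_t\leq\lambda_m$ tasks, where $\lambda_m\geq1$ and $\mathbb Ea_t=\lambda$. Tasks are numbered in order of arrival, and $A_t\triangleq\sum_{s\leq t}a_s$. The channel can serve $C_t\leq\mu_m$ tasks in slot $t$, where $\mathbb EC_t=\mu$.

### B. Confidence Value and Mismatch Error

Task $n$ has a confidence $Z_n$ in a finite set $\mathcal Z\subseteq[0,1]$ with $|\mathcal Z|\geq2$. Its mismatch $\Phi_n\in\{0,1\}$ indicates that the local and remote models disagree. The pairs $(Z_n,\Phi_n)$ are i.i.d. and independent of the arrivals. The device sees $Z_n$ at once, but sees $\Phi_n$ only after the task has been offloaded and served. We call $(a,C,Z,\Phi)$ the *input*.

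### C. Queue Evolution

Let $I_n\in\{0,1\}$ indicate that task $n$ is offloaded. The number of offloads and the mismatch error in slot $t$ are

$$O_t\triangleq\sum_{n\in\mathcal A_t}I_n,\qquad E_t\triangleq\sum_{n\in\mathcal A_t}\Phi_n(1-I_n).$$

The average error is $\bar E_T\triangleq\frac1T\sum_{t=1}^T\mathbb EE_t$. The queue starts at $Q_0=0$ and obeys

$$Q_t=\max\{Q_{t-1}+O_t-C_t,\,0\}.\tag{1}$$

### D. Problem Formulation

**Definition 1** (Threshold policy)**.** The policy with threshold $\theta\in\mathcal Z$ uses $I_n^\theta\triangleq\mathbb 1_{\{Z_n\leq\theta\}}$. We denote its offloads, error, and queue length by $O_t^\theta$, $E_t^\theta$, and $Q_t^\theta$. It is *stable* if $\frac1T\sum_{t=1}^T\mathbb EQ_t^\theta$ is bounded in $T$.

The means $\mathbb EO_t^\theta$ and $\mathbb EE_t^\theta$ do not depend on $t$. As in [1], some threshold is stable, and the benchmark $\theta_0$ is a stable threshold with the least mean error. We write $\bar E_0\triangleq\mathbb EE_t^{\theta_0}$ and $\lambda_0\triangleq\mathbb EO_t^{\theta_0}$. By (1), $\mathbb EQ_t^{\theta_0}\geq t(\lambda_0-\mu)$, so stability forces $\lambda_0\leq\mu$.

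From now on, $Q_t$ is the queue length under BOLD Hedge-Q. As in the proof of [1, Theorem 3], we take $O_t^{\theta_0}$ and $C_t$ to be independent of $Q_{t-1}$. This holds, for example, when the inputs of different slots are independent. We use only the consequence

$$\mathbb E\big[Q_{t-1}(O_t^{\theta_0}-C_t)\big]=(\lambda_0-\mu)\,\mathbb EQ_{t-1}\leq0.\tag{2}$$

## III. BOLD Hedge-Q

The policy has parameters $V\geq1$, $\epsilon\in(0,1]$, and $\eta>0$. It keeps a pool of learners, called *instances*. Each instance holds a probability mass function (PMF) on $\mathcal Z$ and is either free or waiting. A new instance starts with the uniform PMF, and is created only when no instance is free.

**Definition 2** (BOLD Hedge-Q [1])**.** For each task $n\in\mathcal A_t$ in turn, set $q_n\triangleq Q_{t-1}/V$ and do the following.

1) Select a free instance by any causal rule. Let $p_n$ be its PMF.
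2) Draw $\Theta_n\sim p_n$ and $\xi_n\sim\mathrm{Bernoulli}(\epsilon)$ independently, using fresh randomness.
3) If $q_n>1$, set $I_n=0$ and $p_n^+=p_n$. Otherwise, set $I_n=\max\{I_n^{\Theta_n},\xi_n\}$ and define the PMF

$$p_n^+(\theta)\ \propto\ p_n(\theta)\exp\Big(-\eta\Big[q_nI_n^\theta+\frac{\Phi_n\xi_n}{\epsilon}(1-I_n^\theta)\Big]\Big).\tag{3}$$

4) The instance replaces its PMF by $p_n^+$ before it is selected again. If task $n$ was offloaded, the instance may wait until that task is served. Otherwise it stays free.

The bracket in (3) is the pseudo loss of [1]. For $q_n>1$, that pseudo loss is the same for all thresholds, which is why the PMF does not change. The update involves $\Phi_n$ only if $\xi_n=1$, and then the task is offloaded, so waiting makes the update computable. It does not matter below whether instances also wait after their other offloads.

For a horizon $T$, the parameters chosen in [1, Corollary 2] can be written as

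$$\epsilon=\Big(\frac{(V+\lambda_m)\log|\mathcal Z|}{2\lambda_mT}\Big)^{1/3},\qquad\eta=2\epsilon^2,\tag{4}$$

where $T$ is large enough that $\epsilon\leq1$.

## IV. Performance Analysis

**Definition 3.** For task $n$ and threshold $\theta$, the *excess cost* and the *log-gain* are

$$\rho_n^\theta\triangleq(\Phi_n-q_n)(I_n^\theta-I_n),\qquad D_n^\theta\triangleq\frac1\eta\log\frac{p_n^+(\theta)}{p_n(\theta)}.$$

We show that the total log-gain is bounded, and that on average each task's log-gain nearly pays for its excess cost. Let $\mathbb E_n$ denote expectation given the entire input and all choices of the policy made before drawing $(\Theta_n,\xi_n)$. Under $\mathbb E_n$, the quantities $\Phi_n$, $I_n^\theta$, $q_n$, and $p_n$ are constants.

### A. Performance Bounds of BOLD Hedge-Q

**Lemma 1.** *Let $M\triangleq V+\lambda_m+1$. On every sample path, for all $t$ and $\theta$,*

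$$Q_t\leq V+\lambda_m,\qquad\sum_{n\leq A_t}D_n^\theta\leq\frac M\eta\log|\mathcal Z|.$$

*Proof:* Tasks join the queue only in slots that start with $Q_{t-1}\leq V$, and at most $\lambda_m$ join in a slot. So the queue never holds more than $V+\lambda_m$ tasks. When an instance is created, all earlier instances are waiting for distinct queued tasks. Hence there are at most $M$ instances.

Over the tasks of one instance, $\sum\eta D_n^\theta$ telescopes to $\log\big(|\mathcal Z|\,p_k^+(\theta)\big)\leq\log|\mathcal Z|$, where $k$ is the last of these tasks. Summing over the instances gives the result. ∎

**Lemma 2.** *For every task $n$ and threshold $\theta$,*

$$\mathbb E_n\big[\rho_n^\theta-D_n^\theta\big]\leq\epsilon+\frac{\eta}{8\epsilon}.$$

*Proof:* If $q_n>1$, then $D_n^\theta=0$ and $\rho_n^\theta=(\Phi_n-q_n)I_n^\theta\leq0$. Suppose $q_n\leq1$, and put

$$y_n\triangleq\frac{\Phi_n\xi_n}{\epsilon}-q_n,\qquad r_n\triangleq\sum_{z\in\mathcal Z}p_n(z)I_n^z.$$

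The bracket in (3) equals $\Phi_n\xi_n/\epsilon-y_nI_n^\theta$, and its first term cancels on normalization. Therefore

$$\eta D_n^\theta=\eta y_nI_n^\theta-f(\eta y_n),\qquad f(x)\triangleq\log(1-r_n+r_ne^x).$$

Since $f(0)=0$, $f'(0)=r_n$, and $f''=f'(1-f')\leq\frac14$, we have $f(x)\leq r_nx+x^2/8$ for all real $x$. Thus

$$D_n^\theta\geq y_n(I_n^\theta-r_n)-\frac\eta8y_n^2.\tag{5}$$

Because $|\Phi_n-q_n|\leq1$, the laws of $\Theta_n$ and $\xi_n$ give

$$\mathbb E_nI_n=r_n+\epsilon(1-r_n),\qquad\mathbb E_ny_n=\Phi_n-q_n,\qquad\mathbb E_ny_n^2=(\Phi_n-q_n)^2+\Phi_n\frac{1-\epsilon}{\epsilon}\leq\frac1\epsilon.\tag{6}$$

By (5) and (6),

$$\mathbb E_n\big[\rho_n^\theta-D_n^\theta\big]\leq(\Phi_n-q_n)(r_n-\mathbb E_nI_n)+\frac\eta{8\epsilon}\leq\epsilon+\frac\eta{8\epsilon}.\qquad∎$$

**Theorem 1.** *Let $B\triangleq\frac12(\lambda_m^2+\mu_m^2)$. Under BOLD Hedge-Q, $Q_t\leq V+\lambda_m$ for all $t$, and for every horizon $T$,*

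$$\bar E_T\leq\bar E_0+\frac BV+\lambda_m\Big(\epsilon+\frac\eta{8\epsilon}\Big)+\frac{M\log|\mathcal Z|}{\eta T}.\tag{7}$$

*With the parameters (4), the last two terms add up to at most $3\lambda_m\epsilon=O(T^{-1/3})$, and*

$$\limsup_{T\to\infty}\bar E_T\leq\Big(\bar E_0+\frac BV\Big)\wedge\lambda.\tag{8}$$

*Proof:* The queue bound is in Lemma 1. Define the Lyapunov function

$$\Psi_t\triangleq\frac{Q_t^2}{2V}-\sum_{n\leq A_t}D_n^{\theta_0}.$$

Squaring (1) gives $\frac12(Q_t^2-Q_{t-1}^2)\leq B+Q_{t-1}(O_t-C_t)$. By Definition 3,

$$\sum_{n\in\mathcal A_t}\rho_n^{\theta_0}=E_t-E_t^{\theta_0}+\frac{Q_{t-1}}V(O_t-O_t^{\theta_0}).$$

Combining the two, we obtain

$$\Psi_t-\Psi_{t-1}+E_t\leq E_t^{\theta_0}+\frac BV+\frac{Q_{t-1}}V(O_t^{\theta_0}-C_t)+\sum_{n\in\mathcal A_t}\big(\rho_n^{\theta_0}-D_n^{\theta_0}\big).$$

The set $\mathcal A_t$ is determined by the input, so Lemma 2 applies to each term of the last sum. Together with (2), this gives the drift inequality

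$$\mathbb E[\Psi_t-\Psi_{t-1}+E_t]\leq\bar E_0+\frac BV+\lambda_m\Big(\epsilon+\frac\eta{8\epsilon}\Big).$$

We have $\Psi_0=0$, and $\Psi_T\geq-\frac M\eta\log|\mathcal Z|$ by Lemma 1. Averaging over $t\in[T]$ proves (7).

Under (4), the last two terms of (7) equal $\lambda_m\epsilon\big(\frac54+\frac{M}{V+\lambda_m}\big)\leq3\lambda_m\epsilon$. Letting $T\to\infty$ and noting that $E_t\leq a_t$ proves (8). ∎

This completes the proof of the main theorem. The next three remarks relate it to the wording of [1].

*Remark 1* (The limit)*.* In (8) the parameters depend on $T$, as they do in the proof in [1]. The claim is false for a fixed $\epsilon$. Take one task per slot, with $(Z_n,\Phi_n)$ uniform on $\{(\frac12,1),(1,0)\}$, and independent Bernoulli service with $\frac12<\mu<\frac{1+\epsilon}2$. The threshold $\frac12$ is stable, so $\bar E_0=0$.

With $g_t\triangleq P\{Q_{t-1}\leq V\}$, we have $\mathbb E[\Phi_tI_t]\leq g_t/2$ and $\mathbb E[(1-\Phi_t)I_t]\geq\epsilon g_t/2$. Hence

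$$(1+\epsilon)\sum_{t\leq T}\mathbb E[\Phi_tI_t]\leq\sum_{t\leq T}\mathbb EO_t\leq\mu T+V+1.$$

It follows that $\liminf_T\bar E_T\geq\frac12-\frac\mu{1+\epsilon}>0$, which exceeds $B/V$ for large $V$.

*Remark 2* (The trivial cap)*.* The bound in [1, Theorem 3] is capped at $1$, while (8) is capped at $\lambda$. The cap $1$ follows from (8) when $\lambda\leq1$, and it always holds for the error per task, $\bar E_T/\lambda$. It can fail for the error per slot. With three arrivals and one service in each slot, and $\Phi_n\equiv1$, we have $\bar E_T\geq2-(V+3)/T$.

*Remark 3* (PMFs frozen within a slot)*.* The policy in [1] can also be read as drawing $\Theta_n$ from the PMF that the instance held at the start of the slot. The proof covers this version too. Update $k$ rescales two groups of thresholds, so it moves the PMF by $|f'(\eta y_k)-f'(0)|\leq\eta|y_k|/4$ in total variation, where $f$ is defined using $r_k$.

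The only change is in the formula for $\mathbb E_nI_n$ in (6). There $r_n$ is replaced by a number within $\frac\eta4\sum_{k\in\mathcal A_t,\,k<n}|y_k|$ of it. Since $\mathbb E_k|y_k|\leq2$, this costs at most $\eta\lambda_m^2/4$ per slot in expectation. Under (4) this is $O(T^{-2/3})$, so (8) is unchanged, and the regret below gains only a term of order $T^{1/3}$.

### B. Regret for BOLD Hedge-Q

In [1], a decision $I$ on task $n$ has loss $q_nI+\Phi_n(1-I)$. The loss of $I_n$ minus that of $I_n^\theta$ is $\rho_n^\theta$. The regret against the best threshold in hindsight is therefore

$$R_T\triangleq\mathbb E\max_{\theta\in\mathcal Z}\sum_{n\leq A_T}\rho_n^\theta.$$

For a fixed $\theta$, Lemmas 1 and 2 already bound the expected sum. Taking the maximum inside the expectation costs one more term.

**Theorem 2.** *For every horizon $T$,*

$$R_T\leq\Big(\epsilon+\frac\eta{8\epsilon}\Big)\lambda_mT+\Big(\frac M\eta+\frac1{2\epsilon^2}\Big)\log|\mathcal Z|.\tag{9}$$

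*With the parameters (4),*

$$R_T\leq\tfrac{13}4\epsilon\lambda_mT=O\big(\lambda_m((V/\lambda_m+1)\log|\mathcal Z|)^{1/3}T^{2/3}\big).$$

*Proof:* Condition on the input throughout. Let $\mathcal N\triangleq\{n\leq A_T:q_n\leq1\}$; whether $n\in\mathcal N$ is known under $\mathbb E_n$. Tasks outside $\mathcal N$ have $\rho_n^\theta\leq0=D_n^\theta$. By (5) and Lemma 1, on every sample path and for all $\theta$,

$$\sum_{n\leq A_T}\rho_n^\theta\leq\frac M\eta\log|\mathcal Z|+S^\theta+\sum_{n\in\mathcal N}U_n,\tag{10}$$

where

$$S^\theta\triangleq\sum_{n\in\mathcal N}\Phi_nI_n^\theta\Big(1-\frac{\xi_n}\epsilon\Big),\qquad U_n\triangleq y_nr_n-(\Phi_n-q_n)I_n+\frac\eta8y_n^2.$$

The term $U_n$ does not depend on $\theta$, and (6) gives

$$\mathbb E_nU_n\leq\epsilon(1-r_n)(q_n-\Phi_n)+\frac\eta{8\epsilon}\leq\epsilon(1-\Phi_n)+\frac\eta{8\epsilon}.$$

Let $\gamma\triangleq2\epsilon^2$. Since $e^{-x}\leq1-x+x^2/2$ for $x\geq0$,

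$$\mathbb E_ne^{\gamma(1-\xi_n/\epsilon)}\leq e^\gamma(1-\gamma+\gamma\epsilon)\leq e^{\gamma\epsilon}.$$

Only tasks with $\Phi_n=1$ contribute to $S^\theta$. Successive conditioning thus gives $\mathbb Ee^{\gamma S^\theta}\leq\exp(\gamma\epsilon\sum_{n\leq A_T}\Phi_n)$. By Jensen's inequality,

$$\mathbb E\max_\theta S^\theta\leq\frac1\gamma\log\sum_\theta\mathbb Ee^{\gamma S^\theta}\leq\frac{\log|\mathcal Z|}{2\epsilon^2}+\epsilon\sum_{n\leq A_T}\Phi_n.$$

Substituting both estimates in (10) and using $A_T\leq\lambda_mT$ proves (9). Under (4), the right side of (9) equals $\big(\frac94+\frac2{V+\lambda_m}\big)\epsilon\lambda_mT$, and $V+\lambda_m\geq2$. ∎

*Remark 4* (Constants)*.* The intermediate bound [1, Theorem 2] is $(\epsilon+\frac\eta{2\epsilon})\lambda_mT+\frac{V+\lambda_m}\eta\log|\mathcal Z|$. Suppose the oldest free instance is always selected. A task with $q_n\leq1$ finds at most $V+\lambda_m-1$ instances waiting, so at most $V+\lambda_m$ instances ever change their PMF. We may then replace $M$ by $V+\lambda_m$.

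For each fixed threshold, Lemmas 1 and 2 now give the bound of [1] with $\frac{\eta}{8\epsilon}$ in place of $\frac\eta{2\epsilon}$. For the hindsight threshold, (9) is at most the bound of [1] whenever $\epsilon\eta\lambda_mT\geq\frac43\log|\mathcal Z|$, which includes the choice (4). We do not claim the exact constants of that intermediate bound in other cases. Neither Theorem 1 nor the regret rate depends on them.

## V. Conclusion

We proved the queue and mismatch error guarantees of BOLD Hedge-Q with one Lyapunov function. The queue bound limits the number of instances, and each instance can raise the log-probability of the optimal threshold by at most $\log|\mathcal Z|$. A scalar inequality charges the excess cost of each task to that increase. Because the bound on the total increase holds on every sample path, the dependence of the delays on the policy's own decisions needs no separate treatment.
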